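# A Sharp Recovery Limit for the Reweighted Algorithm with Smoothed ℓ₀ Penalty and a Weak Ridge Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Ye proved that a reweighted least squares algorithm for the elastic net with smoothed $\ell_0$ penalty converges to a critical point. We ask how close the iterates can come to the signal when the parameters $\lambda_1,\lambda_2,\delta$ and the stopping time are chosen by an oracle. The signal $x^*\in\mathbb R^N$ has a fixed list of nonzero entries, there are $m\sim R\log N$ Gaussian measurements, the algorithm starts at the least-norm solution, and $\lambda_2\le N^{c_0}\lambda_1\delta$ for a small constant $c_0>0$. Put $T=\|x^*\|_2\sqrt{2/R}$. Assume that no entry has magnitude $T$ and that the entries below $T$ have joint Euclidean norm less than $T$. We prove that, with probability tending to one, these entries stay near zero at every iteration and under every such tuning. The optimal error converges in probability to the error of hard thresholding $x^*$ at level $T$. For a signal with nonzero entries $1$ and $t\in(0,1)$, the transition to recovery occurs at $R=2(1+t^{-2})$, whereas $\ell_1$ minimization succeeds for every $R>4$.

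**Keywords:** Sparse Recovery, Reweighted Least Squares, Smoothed $\ell_0$ Penalty, Elastic Net, Lower Bound

## 1. Introduction

Compressed sensing seeks a sparse vector $x^*\in\mathbb R^N$ from measurements $y=Ax^*\in\mathbb R^m$. If $A$ is Gaussian and the sparsity $s$ is fixed, then $(2+\varepsilon)s\log N$ measurements suffice for $\ell_1$ minimization, whatever the sizes of the nonzero entries [2] [3]. Li and Ye [1] consider instead the objective

$$C_\delta(x)=\frac12\|Ax-y\|^2+\lambda_1\sum_{j=1}^N\frac{x_j^2}{x_j^2+\delta}+\lambda_2\|x\|^2, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. They propose a reweighted algorithm, IAGENR-L0, whose parameters stay constant during the run. They prove convergence to a critical point and report better accuracy than iterative soft thresholding (IST) [4]. Since (1) is in general nonconvex, it is natural to ask whether tuning can turn their convergence theorem into a recovery theorem comparable to that for $\ell_1$.

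The algorithm is a smoothed relative of FOCUSS [5], in which a coordinate that vanishes stays zero. Chartrand and Yin [6] observed that a decreasing smoothing parameter improves recovery, and guarantees for adaptive smoothing appear in [7] [8] [9]. The closest negative result that we know is due to Aravkin, Burke and He [10], who construct special instances on which the $\ell_1$ scheme of [7] fails. For Gaussian matrices with $m$ proportional to $N$, reweighted iterations have been analyzed with fresh data at each step [11], and state evolution is available for finitely many regularized updates on the same data [12]. These results do not give a lower bound that is uniform in the tuning and in the number of iterations.

We prove such a bound, together with a matching upper bound. We consider a signal with fixed nonzero entries, $m\sim R\log N$ Gaussian measurements, the least-norm start, and $\lambda_2\le N^{c_0}\lambda_1\delta$. The relevant level is

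$$T=\|x^*\|\sqrt{2/R}. \tag{2}$$

Suppose that no entry has magnitude $T$ and that the entries below $T$ have joint norm less than $T$. Then no tuning ever finds those entries, and a suitable tuning finds all the others. The level (2) is familiar from correlation screening [13]: below it, a true column correlates less with $y$ than the best spurious column does. In this setting, therefore, unlimited iteration finds no entry that one screening step would miss.

Section 2 sets up the algorithm and the model. Section 3 proves the theorem. Section 4 compares the algorithm with IST, and Section 5 concludes.

## 2. Problem Reformulation

Let $a_j$ denote the columns of $A$. Put $\kappa=2\lambda_1\delta$ and

$$\varphi(t)=\frac{t^2}{t^2+\delta},\quad \omega(t)=\frac{\kappa}{(t^2+\delta)^2},\quad d(t)=\frac1{2\lambda_2+\omega(t)},\quad f(x)=\frac12\|Ax-y\|^2+\lambda_2\|x\|^2 .$$

**Algorithm 1** (IAGENR-L0 with the least-norm start). Set $x^1=A^{\mathrm T}(AA^{\mathrm T})^{-1}y$. For $k\ge1$ compute

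$$M_k=I+\sum_j d(x_j^k)a_ja_j^{\mathrm T},\qquad z^k=M_k^{-1}y,\qquad x_j^{k+1}=d(x^k_j)\,a_j\cdot z^k. \tag{3}$$

This is the dual form of Equation (9) of [1], and Equation (10) there is the case $\lambda_2=0$. We have $z^k=y-Ax^{k+1}$. The point $x^{k+1}$ minimizes $2f(x)+\sum_j\omega(x_j^k)x_j^2$, and the minimum is $E_k=y\cdot z^k=z^k\cdot M_kz^k$.

**The model.** Fix $R>0$ and a vector $u\in\mathbb R^s$ with nonzero entries. Let $x^*$ equal $u$ on $S=\{1,\dots,s\}$ and zero elsewhere. The entries of $A$ are independent standard Gaussians, $N\to\infty$, and $m/\log N\to R$. Put $W=\{i\in S:|u_i|<T\}$ and $V=S\setminus W$. We assume that

$$\|u_W\|<T\quad\text{and}\quad |u_i|>T\ \text{ for } i\in V. \tag{4}$$

A constant $\zeta_+\in(0,1)$, depending only on $u$ and $R$, is fixed after Lemma 2. Put $c_0=(1-\zeta_+^2)/4$. A tuning is *admissible* if $\lambda_1,\delta>0$ and $0\le\lambda_2\le N^{c_0}\lambda_1\delta$. It may depend on $A$ and $x^*$. Throughout, the constants $c,C$ and all $o(1)$ terms are uniform over admissible tunings.

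The function $d$ increases with $|t|$ and satisfies

$$\frac{d(t)}{d(t')}\le\Big(\frac{t^2+\delta}{t'^2+\delta}\Big)^2\quad(|t|\ge|t'|),\qquad d(t)\le\frac{(t^2+\delta)^2}{\kappa}. \tag{5}$$

By admissibility, both are equalities up to a factor $1+o(1)$ when $|t|,\sqrt\delta\le N^{-c_0}$.

**Properties of the matrix.** Write

$$L=\log N,\quad \Lambda=\sqrt{2L},\quad \theta=\|y\|/N,\quad \hat y=y/\|y\|,\quad Z_j=a_j\cdot\hat y,\quad a_j^\perp=a_j-Z_j\hat y .$$

For $j\notin S$, let $Y_j\ge|Z_j|$ be the norm of the projection of $a_j$ onto the range of $A_S$. Define

$$J_1=\{j\notin S:|Z_j|\ge\zeta_+\Lambda+1\},\qquad J_2=\{j\notin S:|Z_j|\ge3\log L\}.$$

The following properties hold with probability tending to one.- **(G1)** $\max_j\|a_j\|\le C\Lambda$, $AA^{\mathrm T}=N(I+O(N^{-1/3}))$, and $A_S^{\mathrm T}A_S=m(I+o(1))$. In particular $\|y\|\asymp\Lambda$, $x_j^1=\theta(Z_j+o(1))$, and $|Z_i|=(|u_i|/T+o(1))\Lambda$ for $i\in S$.
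- **(G2)** $\max Y_j\le(1+o(1))\Lambda$, and for a given $\zeta\in(0,1)$ at most $N^{1-\zeta^2+o(1)}$ of the $Y_j$ exceed $\zeta\Lambda$. Also $\sum(1+Y_j)^4\le CN$ and $\|\sum(1+Y_j)^2a_ja_j^{\mathrm T}\|\le CN$.
- **(G3)** The empirical distribution function of the $Z_j$ is within $N^{-1/3}$ of the standard normal one. For all $t\ge0$, $\|\sum_{j\notin S,\,|Z_j|>t}Z_ja_j^\perp\|\le N^{2/3}$.
- **(G4)** $|J_1|\ge N^{2c_0}$ and $|J_2|\ge Ne^{-5\log^2L}$. For $J\in\{J_1,J_2\}$ and every unit vector $z$, at most $CL^{-2}|J|$ indices $j\in J$ have $|a_j\cdot z|\le L^{-2}$.
- **(G5)** Put $\epsilon_0=e^{-L^3}$. Every $m\times m$ submatrix has least singular value at least $\epsilon_0$. The distance from $y$ to the span of any $m-1$ columns that omit an index of $S$ is at least $\epsilon_0$.

To verify these, condition on $A_S$. For $j\notin S$, the $Z_j$ and $a_j^\perp$ are independent Gaussians, and $Y_j^2$ is $\chi^2_s$. Gaussian tail bounds, the inequalities of Markov and Chebyshev, and the Dvoretzky–Kiefer–Wolfowitz inequality give (G1)–(G3) and the cardinalities in (G4). In (G3), condition on the $Z_j$ and take a union bound over at most $N$ Gaussian sums.

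Given the $Z_j$, the variable $a_j\cdot z$ with $j\in J$ has variance at least $1/4$ or mean of magnitude at least $1$. It therefore lies in $[-2L^{-2},2L^{-2}]$ with probability $O(L^{-2})$. Hoeffding's inequality on an $L^{-3}$-net of size $e^{O(L\log L)}$ proves (G4). Finally, (G5) consists of $e^{O(L^2)}$ conditions, each failing with probability at most $L^C\epsilon_0$.

We work on this event from now on. By (G4), for $J\in\{J_1,J_2\}$,

$$|x_j^k|\ge\tau\text{ for at least half of }J\quad\Longrightarrow\quad M_k\succeq |J|L^{-5}d(\tau)I. \tag{6}$$

Admissibility and (G1) also give $f(x^1)=\lambda_2\|x^1\|^2\le\lambda_1\delta$.

**Scaled variables.** Put

$$w=Nd(0),\quad q=\frac\theta{\sqrt\delta},\quad\gamma=\frac{qw}{1+w},\quad B_j^k=\frac{|x_j^k|}{\sqrt\delta},\quad \tilde z^k=\frac{(1+w)z^k}{\|y\|}.$$

By (3) and (5),

$$B_j^{k+1}\le\gamma\,|a_j\cdot\tilde z^k|\,\big(1+(B_j^k)^2\big)^2, \tag{7}$$

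with equality up to $1+o(1)$ when $|x_j^k|,\sqrt\delta\le N^{-c_0}$. Since $M_k\succeq(1-o(1))(1+w)I$, there is a constant $C_1\ge2$, depending only on $R$, such that

$$|a_j\cdot\tilde z^k|\le C_1\Lambda,\qquad \|\tilde z^k\|^2\le(1+o(1))(1+w)E_k/\|y\|^2. \tag{8}$$

## 3. Recovery Error of the Algorithm

The first inequality below is the usual majorization argument, as in [1]. The second improves on it when the residual correlations are small.

**Lemma 1.** *For every $k$,*

$$C_\delta(x^{k+1})\le \tfrac12E_k+\lambda_1\sum_j\varphi(x_j^k)^2\le C_\delta(x^k). \tag{9}$$

*If $\|A^{\mathrm T}z^l\|_\infty\le G$ for all $l<k$, then*

$$f(x^k)\le f(x^1)+\tfrac32NG^{2/3}\kappa^{1/3}. \tag{10}$$

*Proof.* Concavity of $\varphi$ as a function of $t^2$ gives $\lambda_1\varphi(t')\le\lambda_1\varphi(t)^2+\omega(t)t'^2/2$, with equality at $t'=t$. This proves (9).

Let $\psi(t)=\int_0^t\min\{G,r\omega(r)\}\,dr$. Since $r\omega(r)\le\kappa r^{-3}$, we have $0\le\psi\le\frac32G^{2/3}\kappa^{1/3}$. The vector $p=-\nabla f(x^{l+1})$ satisfies $p_j=\omega(x_j^l)x_j^{l+1}$ and $|p_j|\le|a_j\cdot z^l|\le G$.

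Put $t=|x_j^l|$ and $t'=|x_j^{l+1}|$. As $\omega$ decreases, $\psi'\le|p_j|$ on $[t,t']$ if $t\le t'$, and $\psi'\ge|p_j|$ on $[t',t]$ otherwise. Hence

$$\psi(t')-\psi(t)\le|p_j|(t'-t)\le p_j(x_j^{l+1}-x_j^l).$$

Convexity gives $f(x^{l+1})-f(x^l)\le-p\cdot(x^{l+1}-x^l)$. So $f(x)+\sum_j\psi(|x_j|)$ does not increase along these steps, and (10) follows. □

For $\zeta>0$ put $F_\zeta(B)=\gamma\zeta\Lambda(1+B^2)^2$, and let $b_k(\zeta)$ be the orbit of $F_\zeta$ with $b_1(\zeta)=q\zeta\Lambda$. Call the level $\zeta$ *held* if $F_\zeta(B)\le B$ for some $B\ge q\zeta\Lambda$. We write $B_*$ for the least such $B$.

**Lemma 2.** *(a) Let $\zeta$ be held. Then $B_*\le2q\zeta\Lambda$. If $Y\le\zeta\Lambda$, $|x_j^1|\le\theta Y$, and $|a_j\cdot\tilde z^l|\le Y$ for $l<k$, then $B_j^k\le B_*$ and $|x_j^k|\le2\theta Y$.*

*(b) Given $1<\zeta_1<\zeta_2<2$, there are constants $\alpha,\bar b>0$ with the following property. If $q\Lambda\le4C_1$ and $b_k(\zeta_1)\ge\bar b$, then $b_k(\zeta_2)\ge b_k(\zeta_1)^{1+\alpha}$.*

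*Proof.* (a) The set $\{B:F_\zeta(B)\le B\}$ is an interval containing $1/\sqrt3$. Its left endpoint is a fixed point, so it is at most $\frac{16}9\gamma\zeta\Lambda$. This bounds $B_*$. By (7) and induction, $B_j^k\le B_*Y/(\zeta\Lambda)$.

(b) Choose $\bar b>8C_1$ with $(1+\bar b^{-2})^2\le\zeta_2/\zeta_1$. Orbits of an increasing map are monotone. Let $l$ be the first index with $b_l(\zeta_1)\ge\bar b$. Then $b_l(\zeta_1)\le C$, so $\log b_k(\zeta_1)\le C4^{k-l}$ for $k\ge l$. The ratio $r_k=b_k(\zeta_2)/b_k(\zeta_1)$ is at least $\zeta_2/\zeta_1$ and satisfies $r_{k+1}\ge r_k^4$ for $k\ge l$. Thus $\log r_k\ge c4^{k-l}$, which proves the claim. □

We now fix the constants. Choose $1<\zeta_1<\zeta_2<2$ with $\zeta_2<|u_i|/T$ for all $i\in V$. Next choose $\eta\in(0,1/4)$ with $(\frac14-\eta)(1+\alpha)\ge\frac14+\eta$. Finally choose

$$\max\big\{\tfrac12,\ \|u_W\|/T,\ \sqrt{1-\eta}\,\big\}<\zeta_-<\zeta_0<\zeta_+<1 .$$

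The next lemma shows that the early iterates are essentially functions of the marginal correlations $Z_j$. Let $k_0$ be the largest integer with $4^{k_0}\le L^{1/4}$. Put $\mu_k=\hat y\cdot M_k\hat y$, and for $Z\ge0$ define

$$X_1(Z)=\theta Z,\qquad D_k(Z)=d(X_k(Z)),\qquad X_{k+1}(Z)=\|y\|ZD_k(Z)/\mu_k .$$

The functions $D_k(Z)$ and $X_k(Z)/Z$ are nondecreasing. By (5) and induction,

$$D_k(L)\le L^{2\cdot4^k}D_k(1). \tag{11}$$

**Lemma 3.** *For $k\le k_0$ and all $j$,*

$$X_k\big((|Z_j|-1)_+\big)\le|x_j^k|\le X_k(|Z_j|+1)\le X_k(L)\le N^{-1/2},$$

*and $|a_j\cdot\tilde z^k|\le(1+o(1))(|Z_j|+1)$.*

*Proof.* Suppose that the first two inequalities hold at step $k$ with the shift $1$ replaced by some $\varepsilon\in[N^{-1/3},1]$. By (G1), this is true at $k=1$ with $\varepsilon=LN^{-1/3}$.

We have $M_k\hat y=\mu_k\hat y+r$, where $r=\sum_jd(x_j^k)Z_ja_j^\perp$. Consequently

$$z^k=\frac{\|y\|}{\mu_k}\big(\hat y-M_k^{-1}r\big).$$

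By (G3), an interval of length $2\varepsilon$ contains at most $C\varepsilon N$ of the $|Z_j|$. Integrating this count against $dD_k$ gives

$$\sum_j\big|d(x_j^k)-D_k(|Z_j|)\big|\le C\varepsilon ND_k(L).$$

Integrating the last bound of (G3) in the same way gives $\|\sum_{j\notin S}D_k(|Z_j|)Z_ja_j^\perp\|\le N^{2/3}D_k(L)$. Hence $\|r\|\le CL\varepsilon ND_k(L)$.

By (6), $M_k\succeq|J_2|L^{-5}D_k(1)I$. Together with (11), this yields $|a_j\cdot M_k^{-1}r|\le\varepsilon e^{L^{1/3}}$. So the supposition holds at step $k+1$ with $\varepsilon e^{L^{1/3}}$ in place of $\varepsilon$. Since $k_0\le\log L$, the shift stays below $N^{-1/4}$.

The same bound on $M_k$ gives $X_{k+1}(L)\le N^{-1+o(1)}$. The last assertion follows from $\mu_k\ge(1-o(1))(1+w)$. □

Later, the residual need not be parallel to $y$. The next two lemmas show that coordinates which have fallen far behind cannot catch up.

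**Lemma 4.** *Let $J\in\{J_1,J_2\}$, let $U$ be a set of indices, and let $K\ge L^4$ and $K\sqrt\delta\le\tau\le N^{-c_0}$. Suppose that $|x_j^{k_1}|\ge\tau$ on $J$ and $|x_j^{k_1}|\le\tau/K$ on $U$. Then there is a step $k_2>k_1$ such that:*

1. *$|x_j^k|\le N^{-c_0}$ on $U$ for $k_1\le k\le k_2$.*
2. *$|x_j^k|\ge K\sqrt\delta$ on at least half of $J$ for $k_1\le k<k_2$.*
3. *If $\sqrt\delta\le e^{-\sqrt N}$, then $|x_j^{k_2}|\le e^{-\sqrt N}$ on $U$. Otherwise $|x_j^{k_2}|\le\sqrt\delta/K$ on $U$ and $d(0)\|z^{k_2-1}\|\le\sqrt\delta/K$.*

*Proof.* Starting from $\tau_{k_1}=\tau$ and $\sigma_{k_1}=\tau/K$, define

$$\tau_{k+1}=L^{-2}d(\tau_k)\|z^k\|,\qquad\sigma_{k+1}=L\,d(\sigma_k)\|z^k\| .$$

Then $|x_j^k|\le\sigma_k$ on $U$. By (G4), each step removes at most $CL^{-2}|J|$ indices from the part of $J$ on which $|x_j^k|\ge\tau_k$. So half of $J$ survives for $\lfloor L\rfloor$ steps. During these steps, (6) gives $\tau_{k+1}\le L^3\|y\|/|J|\le N^{-c_0}$.

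Put $\varepsilon_k=\max\{\sigma_k,\sqrt\delta\}/\tau_k$. While $\varepsilon_k\le1/K$, (5) gives $\sigma_{k+1}/\tau_{k+1}\le5L^3\varepsilon_k^4$. If $\sigma_{k+1}\le\sqrt\delta/K$, take $k_2=k+1$. Otherwise

$$\varepsilon_{k+1}\le5L^3K\varepsilon_k^4\le\varepsilon_k^2 .$$

If we have not stopped after $\lfloor L\rfloor$ steps, then $\max\{\sigma_k,\sqrt\delta\}\le K^{-2^{\lfloor L\rfloor}}\le e^{-\sqrt N}$, and we take that step as $k_2$. □

**Lemma 5.** *(a) If $|x_j^k|\le\sqrt\delta$ and*

$$C_\delta(x^k)\le\lambda_1N(1+1/w)L^{-3}, \tag{12}$$

*then $|x_j^l|\le\sqrt\delta$ for all $l\ge k$.*

*(b) If $i\in S$ and $|x_i^k|,\sqrt\delta\le e^{-\sqrt N}$, then $|x_i^l|\le e^{-\sqrt N}$ for all $l\ge k$.*

*Proof.* (a) By (8), (9) and $\lambda_1\le\delta/(2d(0))$, we have $d(0)\|z^l\|\le2\sqrt\delta L^{-3/2}$ for $l\ge k$. So $|x_j^l|\le\sqrt\delta$ implies $|x_j^{l+1}|\le4d(0)\|a_j\|\|z^l\|\le\sqrt\delta$.

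(b) Suppose that $|x_i^l|\le e^{-\sqrt N}$. By (5), $|x_i^{l+1}|\le Le^{-4\sqrt N}\|z^l\|/\kappa$. It thus suffices to show that $\|z^l\|/\kappa\le\epsilon_0^{-13}$. If $\kappa\ge\epsilon_0^{12}$, this follows from $\|z^l\|\le\|y\|$.

If $\kappa<\epsilon_0^{12}$, then (10) with $G=CL$ gives $\|y-Ax^l\|\le\epsilon_0/3$. At least $m$ coordinates of $x^l$ must then have magnitude at least $\epsilon_0^2$. Otherwise $y$ would be closer than $\epsilon_0$ to the span of $m-1$ columns other than $a_i$, contrary to (G5). By (G5) again, $M_l\succeq\epsilon_0^2d(\epsilon_0^2)I\succeq\epsilon_0^{10}I/(2\kappa)$, which gives the required bound. □

The last lemma treats tunings for which $\sqrt\delta$ is comparable to the largest coordinates of $x^1$. Put $H=\{j\notin S:Y_j>\zeta_-\Lambda\}$, so that $|H|\le N^\eta$. Let $k^*\le\infty$ be the first step at which $B_j^k>N^{1/4-\eta}$ for some $j\in H$.

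**Lemma 6.** *Suppose that $\zeta_0$ is held and $\gamma\Lambda>1/(4C_1)$. Then:*

1. *$|a_j\cdot\tilde z^k|\le1+Y_j$ for $j\notin S$ and $k<k^*$.*
2. *$B_i^k\ge\min\{b_k(\zeta_2),N^{1/2}\}$ for $i\in V$ and $k\le k^*$. If $k<k^*$ and $B_i^k\ge N^{1/2}$, then $x_i^{k+1}=u_i+o(1)$.*
3. *$|x_i^k|\le2\theta\Lambda$ for $i\in W$ and all $k$.*

*Proof.* From $F_{\zeta_0}(B_*)\le B_*$ we get $B_*^3\le8C_1$, and hence $q\Lambda\le4C_1$. Thus $\gamma\asymp q\asymp1/\Lambda$, $w/(1+w)\asymp1$, and $\sqrt\delta\asymp\Lambda^2/N$.

At step $k$ put $e_j=(d(x_j^k)-d(0))/(1+w)$ and $B=B_j^k$. By (5), $e_j\le(2B^2+B^4)/N$. For $B\ge1$ we also have $e_j\ge c\min\{B^4,N^2\}/N$.

*Steps before $k^*$.* We prove by induction assertion 1 and the bound $|a_i\cdot\tilde z^k|\le\zeta_-\Lambda$ for $i\in W$. If these hold before step $k$, then Lemma 2(a) gives

$$B_j^k\le C(1+Y_j)/\Lambda\quad(j\notin S\cup H),\qquad B_i^k\le C\quad(i\in W). \tag{13}$$

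For $k<k^*$, the columns in $H$ satisfy $\sum_{j\in H}e_j\le CN^{-3\eta}$. Let $\mathcal E=\operatorname{diag}(e_i)_{i\in S}$. By (13), (G1) and (G2),

$$M_k/(1+w)=I+A_S\mathcal EA_S^{\mathrm T}+O(\Lambda^{-2}).$$

Therefore $\tilde z^k=A_Sv/\|y\|+O(\Lambda^{-2})$, where $v=(I+\mathcal EA_S^{\mathrm T}A_S)^{-1}u$ and $\|A_Sv\|\le\|y\|$. This proves assertion 1.

By (G1), $v_i=u_i/(1+me_i)+o(1)$, uniformly in $\mathcal E$. Substitution in $M_kz^k=y$ gives $x_S^{k+1}=u-v+o(1)$. So for $i\in S$,

$$|a_i\cdot\tilde z^k|=\Big(\frac{|u_i|/T}{1+me_i}+o(1)\Big)\Lambda,\qquad x_i^{k+1}=\frac{me_i}{1+me_i}u_i+o(1). \tag{14}$$

The first formula completes the induction.

For $i\in V$, fix $\varepsilon>0$ with $|u_i|/T>(1+\varepsilon)\zeta_2$. If $me_i<\varepsilon$, then $B_i^k<N^{1/2}$, and (14) with the equality case of (7) gives $B_i^{k+1}\ge F_{\zeta_2}(B_i^k)$. If $me_i\ge\varepsilon$, then $|x_i^{k+1}|\ge c$, so $B_i^{k+1}\ge N^{1/2}$. These facts and (14) prove assertion 2.

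*Steps from $k^*$ on.* Suppose that $k^*<\infty$. By assertion 1, (G2) and (7), $B_j^{k^*}\le b_{k^*}(\zeta_1)$ on $H$. Lemma 2(b) gives $b_{k^*}(\zeta_2)\ge N^{1/4+\eta}$. Hence $e_i\ge cN^{4\eta}$ for all $i\in V$ at step $k^*$.

Write $y=A_Wu_W+\sum_{i\in V}u_ia_i$, and use $a_i\cdot M_k^{-1}a_i\le1/d(x_i^k)$. The triangle inequality in the $M_{k^*}^{-1}$-norm gives

$$(1+w)E_{k^*}\le m\big(\|u_W\|^2+o(1)\big).$$

By (13) and (G2), $\sum_j\varphi(x_j^{k^*})^2\le CN\Lambda^{-4}$. Also $(1+w)\lambda_1\le CN\delta\le C\Lambda^4/N$. The product of these two quantities is $O(1)$, so (9) extends the displayed bound to every $E_l$ with $l\ge k^*$. By (8),

$$|a_i\cdot\tilde z^l|\le\|a_i\|\|\tilde z^l\|\le(\|u_W\|/T+o(1))\Lambda\le\zeta_-\Lambda\qquad(i\in W).$$

This bound therefore holds at every step, and Lemma 2(a) proves assertion 3. □

**Theorem 1.** *Fix $u$ and $R$ satisfying (4), and run Algorithm 1 in the Gaussian model of Section 2. There is $c_0=c_0(u,R)>0$ such that, with probability tending to one,*

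$$|x_i^k|\le N^{-c_0}\qquad(i\in W) \tag{15}$$

*simultaneously for all $k\ge1$, all $\lambda_1,\delta>0$ and all $0\le\lambda_2\le N^{c_0}\lambda_1\delta$. Moreover, with the infimum taken over the same range,*

$$\inf_{\lambda_1,\lambda_2,\delta,k}\|x^k-x^*\|\longrightarrow\|u_W\|\quad\text{in probability.} \tag{16}$$

*The limit is attained by an explicit tuning with $k=O(\log\log N)$.*

*Proof.* Lemma 6 proves (15) when $\zeta_0$ is held and $\gamma\Lambda>1/(4C_1)$. Two cases remain.

**Case 1: $\zeta_0$ is held and $\gamma\Lambda\le1/(4C_1)$.** Put $c_1=(\zeta_0/(4C_1))^{1/3}$ and $\bar B=\max\{1,c_1B_*\}$. Since $\gamma\zeta_0\Lambda B_*^3\le1$,

$$F_{C_1}(\bar B)\le\max\{4C_1\gamma\Lambda,\ c_1B_*\}\le\min\{\bar B,\ Cq\Lambda\}.$$

By (7) and (8), once $B_i^k\le\bar B$, this bound persists and all later iterates satisfy $|x_i|\le C\theta\Lambda$.

Let $i\in W$ and $k\le k_0$. Lemmas 3 and 2(a) give $B_i^k\le B_*$ and $|x_i^k|\le2\theta\Lambda$. Since $F_{\zeta_0}(B)\le B$ for $1\le B\le B_*$,

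$$B_i^{k+1}\le F_{\zeta_-}(B_i^k)\le\max\{1,\ (\zeta_-/\zeta_0)B_i^k\}.$$

So $B_i^k\le\bar B$ after a bounded number of steps. As $k_0\to\infty$, this proves (15).

**Case 2: $\zeta_0$ is not held.** Now $F_{\zeta_0}(B)>B$ for all $B\ge q\zeta_0\Lambda$. Either $q\zeta_0\Lambda>1$, or this inequality applies at $B=1$. In both cases $q\zeta_0\Lambda\ge1/4$, so $\sqrt\delta\le N^{-1/2}$.

*Step 1: spurious coordinates overtake $W$.* For $k\le k_0$ put

$$\beta_k=\frac{X_k(\zeta_+\Lambda)}{\sqrt\delta},\qquad t_k=\frac{\beta_k}{\beta_1},\qquad \rho_k=\frac{X_k(\zeta_+\Lambda)}{X_k(2L^{1/4})},\qquad r_k=\frac{X_k(\zeta_+\Lambda)}{X_k(\zeta_0\Lambda)} .$$

Then $\beta_1\ge1/4$, $\rho_k\ge\rho_1\to\infty$, and $r_k\ge r_1=\zeta_+/\zeta_0>1$. The equality case of (5) gives

$$\rho_{k+1}\ge(1-o(1))\rho_1(\rho_k^{-2}+\beta_k^{-2})^{-2},\qquad r_{k+1}\ge(1-o(1))r_1(r_k^{-2}+\beta_k^{-2})^{-2}. \tag{17}$$

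By (G3), the indices with $|Z_j|>L^{1/4}$ contribute at most $Ne^{-\sqrt L/3}$ to $\sum_jZ_j^2$. Hence Lemma 3 and (11) imply

$$\mu_k\le(1+o(1))\big(1+ND_k(2L^{1/4})\big)\le(1+o(1))\big(1+w+w\rho_k^{-2}(1+\beta_k^2)^2\big).$$

It follows that $1/t_{k+1}\le(1+o(1))\big(\beta_1/F_{\zeta_+}(\beta_k)+\rho_k^{-2}\big)$. For $t\ge1$ we have $F_{\zeta_+}(t\beta_1)\ge r_1t\beta_1$ and $F_{\zeta_+}(t\beta_1)\ge ct^4F_{\zeta_+}(\beta_1)$. Thus, when $t_k\ge1$,

$$\frac1{t_{k+1}}\le(1+o(1))\Big(\min\Big\{\frac1{r_1t_k},\frac C{t_k^4}\Big\}+\frac1{\rho_k^2}\Big). \tag{18}$$

By (18), $t_k$ exceeds any given constant after a bounded number of steps. From then on, (17) and (18) show that $n_k=\min\{t_k,\rho_k\}$ satisfies $n_{k+1}\ge cn_k^2$. So $\log\beta_k\ge c2^k$. For a small constant $\varepsilon>0$, (17) gives $r_{k+1}\ge\min\{r_k,\varepsilon\beta_k\}^4$, and hence $\log r_k\ge c2^k$ as well.

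Since $2^{k_0}\asymp L^{1/8}$, both $\beta_{k_0}$ and $r_{k_0}$ exceed $K_1=\exp(L^{1/9})$. By Lemma 3, we may apply Lemma 4 at step $k_0$ with

$$J=J_1,\qquad U=\{j:|Z_j|\le\zeta_0\Lambda-1\}\supset W,\qquad K=K_1,\qquad\tau=X_{k_0}(\zeta_+\Lambda).$$

Let $k_2$ be the resulting step. Then (15) holds for $k\le k_2$. If $\sqrt\delta\le e^{-\sqrt N}$, Lemma 5(b) proves it for all later steps.

Assume from now on that $\sqrt\delta>e^{-\sqrt N}$. Then $|x_j^{k_2}|\le\sqrt\delta/K_1$ on $U$, and (G3) gives

$$\sum_j\varphi(x_j^{k_2})\le NL^{-4}. \tag{19}$$

By Lemma 5(a), it suffices to prove (12) at step $k_2$.

*Step 2: the objective is small.* If $w\le L^{-4}$, then (12) follows from $C_\delta(x^1)\le2\lambda_1N$ and (9). If $q\le\sqrt{K_1}$, it follows from (19) and

$$f(x^{k_2})\le\tfrac12E_{k_2-1}\le\frac{\|y\|\sqrt\delta}{2K_1d(0)}\le\frac{2\lambda_1Nq}{K_1}.$$

Suppose finally that $w>L^{-4}$ and $q>\sqrt{K_1}$. Put $Z=1+\log L$ and $K_2=\exp(\log^3L)$, and choose $k_1\le k_0$ with $4^{k_1}\asymp\log^4L$. By Lemma 3, (11) and $1<L^4w$, we have $\mu_k\le L^{C4^k}ND_k(Z)$. Therefore

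$$X_k(Z)\ge\theta e^{-C\log^5L}\ge K_2\sqrt\delta\qquad(k\le k_1).$$

By (5), the ratio $X_k(2Z)/X_k(Z)$, initially $2$, is raised at least to the fourth power at each of these steps. It exceeds $K_2$ at step $k_1$.

Apply Lemma 4 again, at step $k_1$, with $J=J_2$, $U=\{j:|Z_j|\le\log L\}$, $K=K_2$ and $\tau=X_{k_1}(2Z)$. Call the resulting step $k_3$. As before, (19) holds with $k_3$ in place of $k_2$.

At every step $k<k_3$, half of $J_2$ satisfies $|x_j^k|\ge K_2\sqrt\delta$. By (6) and (9),

$$|J_2|L^{-5}\,\frac{K_2^4\delta}{3\lambda_1}\,\|z^k\|^2\le E_k\le4\lambda_1N .$$

By (G1) and (G4), this gives $\|A^{\mathrm T}z^k\|_\infty\le\lambda_1/(K_2\sqrt\delta)$. Now (10) yields

$$f(x^k)\le\lambda_1\delta+2\lambda_1NK_2^{-2/3}\qquad(k\le k_3).$$

So (12) holds at step $\min\{k_2,k_3\}$, and by (9) it holds at step $k_2$. This completes the proof of (15), and with it the lower bound in (16).

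**The upper bound.** Choose

$$\sqrt\delta=\frac{32\zeta_1\Lambda\theta}{9\sqrt3},\qquad\lambda_1=\frac{N\delta}4,\qquad\lambda_2=0 .$$

Then $w=2$, $\gamma\zeta_1\Lambda=3\sqrt3/16$ and $q\zeta_1\Lambda<1/\sqrt3$. The graph of $F_{\zeta_1}$ touches the diagonal at $1/\sqrt3$. So $\zeta_1$ and $\zeta_0$ are held, and Lemma 6 applies.

By its first assertion and Lemma 2(a) at level $\zeta_1$, we have $|x_j^k|\le2\theta(1+Y_j)$ for all $j\notin S$ and $k\le k^*$. Hence $k^*=\infty$, and the coordinates outside $S$ have joint norm $O(\theta\sqrt N)=o(1)$.

Since $F_{\zeta_2}(B)\ge\max\{(\zeta_2/\zeta_1)B,\ cB^4\}$, the orbit $b_k(\zeta_2)$ exceeds $N^{1/2}$ after $O(\log L)$ steps. One step later, Lemma 6 gives $x_i^k=u_i+o(1)$ on $V$ and $x_i^k=o(1)$ on $W$. The error is $\|u_W\|+o(1)$. □

## 4. Comparison with Soft Thresholding

Take $u=(1,t)$ with $0<t<1$, so that $T^2=2(1+t^2)/R$. If $2(1+t^2)<R<2(1+t^{-2})$, then $t<T<1$, and (4) holds with $W=\{2\}$. If $R>2(1+t^{-2})$, then $W$ is empty.

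For $R>4$, the signal is the unique solution of least $\ell_1$ norm with probability tending to one [2] [3]. IST converges to a minimizer of the $\ell_1$-penalized problem [4], and these minimizers tend to the signal as the penalty vanishes. Theorem 1 therefore gives the following comparison.

**Table 1.** Limit in probability of the best error for $u=(1,t)$ and $m\sim R\log N$.

| Range of $R$ | Algorithm 1, admissible tunings | IST |
|---|---|---|
| $4<R<2(1+t^{-2})$ | $t$ | $0$ |
| $R>2(1+t^{-2})$ | $0$ | $0$ |

For $t=0.1$, the transition of Algorithm 1 occurs at $202\log N$ measurements, while $(4+\varepsilon)\log N$ suffice for IST. The ratio is unbounded as $t\to0$. With the least-norm start and admissible tunings, there is thus no recovery guarantee from $Cs\log N$ Gaussian measurements with an absolute constant $C$, even for $s=2$. This asymptotic statement does not contradict the experiments of [1], which have $m=100$ and $N=250$.

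## 5. Conclusion

For a fixed signal satisfying (4) and $m\sim R\log N$ Gaussian measurements, we have determined the best limiting error of IAGENR-L0 from the least-norm start, over all stopping times and all tunings with $\lambda_2\le N^{c_0}\lambda_1\delta$. It equals the norm of the entries below the screening level $T$.

Three cases remain open here: stronger ridge terms, other starting points, and signals whose entries below $T$ have joint norm at least $T$. The joint norm condition is needed only in the last part of Lemma 6, where $\sqrt\delta\asymp(\log N)/N$.
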